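\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Mem}{\mathsf{M}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Memory requirements of vector-valued robust stochastic control}
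\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\noindent\begin{tabular}{l p{370pt}}
\hline\\[-.4em]
\textsc{Abstract:} &
The set-valued Bellman principle of Cialenco and Kov\'a\v{c}ov\'a lets a robust
controller with vector losses replace the past by a single vector. It assumes that the
order has suprema. We study how far such a principle can be extended or compressed.
For finite problems with rectangular uncertainty and bounded losses, ordered by a
closed, pointed, solid convex cone, we bound the memory that a randomized controller
needs in the worst case to come within $\eps$ of an attainable target.

For every such cone and every horizon $T\ge4$, the number of \emph{bits} equals the
number of facets needed to approximate the cone, up to a factor linear in the
dimension, logarithmic factors, and a fixed relative change of $\eps$. For the Lorentz
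cone, the Loewner order and the bid--ask solvency cone, the number of bits is
exponential, and we compute the exponents. For a fixed cone with $m$ facets, including
the component-wise order, it is $(\frac{m-1}{2}+o(1))\log_2(T/\eps)$ as $\eps\to0$,
uniformly in $T\ge4$. Finally, for $T\ge4$, a Bellman principle with bounded
$k$-dimensional continuation values that is Lipschitz stable under rounding exists if
and only if the cone is polyhedral with at most $k+1$ facets.\\[.5em]
\textsc{Keywords:} & robust control; multi-objective criteria; Bellman's principle;
rectangularity; ordering cone; finite memory; lower bounds.\\
\textsc{MSC2020:} & Primary 90C39; Secondary 90C29, 93E20, 52A27\\[.6em]
\hline
\end{tabular}}

\section{Introduction}

In robust stochastic control, the decision maker knows a family of possible laws for
the system and guards against the worst of them. If the loss is scalar and the family
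is rectangular, a backward recursion solves the problem, and the optimal action depends
only on the current time and state \cite{Iye05,NEG05}. If the loss is a vector and
there is only one law, randomized Markov strategies achieve every achievable expected
loss \cite{DS66}. In both cases the controller needs no memory.

Cialenco and Kov\'a\v{c}ov\'a \cite{CK24} combine the two features. Their losses take
values in $\bR^d$ and are ordered by a convex cone $C$. Assuming that finite sets have
suprema in this order, they prove a set-valued Bellman equation under rectangularity.
Read forward in time, the equation says that the controller needs only the state and
one continuation value in $\bR^d$.

The assumption on suprema is restrictive. By Yudin's theorem \cite{AT07}, a closed,
pointed, solid cone satisfies it only if it is a linear image of $\bR^d_+$. This
excludes the Loewner order on matrices, and the solvency cone of a market with cash and
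two or more assets traded with a spread. It is natural to ask whether some other
Bellman principle covers these orders. The failure of one particular recursion would
not answer this question. We therefore study a quantity that does not refer to any
recursion: the number $\Mem_C(\eps,T)$ of bits that a controller must store, in the
worst case over finite rectangular problems with horizon $T$ and normalized losses, to
come within $\eps$ of an attainable target.

It is known that memory matters in related problems. Ganguly and Ghosh \cite{GG25} show
that Markov policies can be suboptimal for two robust criteria under rectangularity. In
infinite-horizon stochastic games with several objectives, exact attainment can require
infinite memory \cite{CFKSW13}. For mean-payoff games and for multi-environment
decision processes, \cite{CD16,VJJ23} give examples that need a number of bits linear
in the number of objectives or environments. The closest positive result is due to
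Kamble, Loiseau and Walrand \cite{KLW16}. For discounted repeated games with the
component-wise order, they use a $(d-1)$-dimensional information state and approximate
it by automata with $O(\eps^{-(d-1)})$ states. They also note that polyhedral targets
reduce to this case by a linear map. Continuation values go back to \cite{APS90}, and
our upper bounds follow these ideas. Our contribution is the lower bounds. We are not
aware of earlier ones that depend on the geometry of the cone, or that are sharp in $T$
and $\eps$.

Our \textbf{first} result covers every closed, pointed, solid cone and every $T\ge4$.
One can always approximate $C$ by a cone with $N$ facets and apply the component-wise
recursion of \cite{CK24} in $\bR^N$. Theorem~\ref{th:general} shows that no method uses
substantially less memory: about $N/(d\log N)$ bits are necessary. For the Lorentz cone
in $\bR^{1+n}$, with $\eps\in(0,1)$ and $T\ge4$ fixed, we obtain
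\[
 \Mem_C(\eps,T)=\Big(\frac{1+\eps}{2\sqrt\eps}\Big)^{n+o(n)}\quad\text{bits}.
\]
The number of memory \emph{states} is thus doubly exponential in the number of
objectives.

The \textbf{second} result applies within the setting of \cite{CK24}. For the
component-wise order,
\[
 \Mem_{\bR^d_+}(\eps,T)=(1+o(1))\,\frac{d-1}{2}\,\log_2\frac T\eps
 \qquad\text{as }\eps\to0,
\]
uniformly in $d\ge2$ and $T\ge3$; see Theorem~\ref{th:orthant}. In particular, for two
bounded objectives and a small fixed tolerance, no fixed amount of memory suffices for
all horizons. For any other fixed polyhedral cone and $T\ge4$, the number of facets
replaces $d$ (Theorem~\ref{th:rate}).

\textbf{Third}, we formalize Bellman principles that are Lipschitz stable under
rounding. For $T\ge4$, their least dimension is the number of facets minus one, and
none exists for a non-polyhedral cone (Theorem~\ref{th:dimension}).

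Section~\ref{sec:prelim} describes the model. Section~\ref{sec:general} treats general
cones. Section~\ref{sec:component} treats the component-wise order and its
consequences, and Section~\ref{sec:examples} contains the examples.

\section{Preliminaries}\label{sec:prelim}

We write $\log$ for the logarithm to base $2$, $[k]=\{1,\dots,k\}$,
$\one=(1,\dots,1)$, and $|\cdot|$ for the Euclidean norm. The letter $\kappa\ge1$
denotes an absolute constant that may change between occurrences.

\subsection{Ordering cones}

Throughout, $d\ge2$ and $C\subset\bR^d$ is a closed, pointed, solid convex cone, with
dual cone $C^+$. We write $x\preceq y$ if $y-x\in C$. We fix a unit of loss
$\ee\in\operatorname{int}C$ and put
\[
 B=\{w\in C^+:\ip{w}{\ee}=1\},\qquad
 D=\{x:-\ee\preceq x\preceq\ee\},\qquad
 g(x)=\max_{w\in B}\ip wx .
\]
The sets $B$ and $D$ are compact and convex, and $x\preceq r\ee$ if and only if
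$g(x)\le r$. Let $m(C)$ be the number of extreme points of $B$. It is the number of
facets of $C$ if $C$ is polyhedral, and it is infinite otherwise.

\begin{definition}
For $0<\eps\le1$, let $X_\eps=\{x\in D:g(x)=\eps\}$. We denote by $N_C(\eps)$ the least
$N$ for which there are $w_1,\dots,w_N\in B$ with $\max_i\ip{w_i}{x}>0$ for all
$x\in X_\eps$.
\end{definition}

This number is finite by compactness. By scaling, the condition is equivalent to
\begin{equation}\label{eq:approx}
 x\in D\ \text{ and }\ \ip{w_i}{x}\le0\text{ for all }i
 \quad\Longrightarrow\quad g(x)<\eps .
\end{equation}
So $N_C(\eps)$ counts the facets of a smallest outer polyhedral approximation of $C$
with accuracy $\eps$.

\subsection{Robust problems and finite memory}

A \emph{problem} with horizon $T$ has finite sets of states, actions and factor values.
It has dynamics
\[
 S_{t+1}=F(t,S_t,\varphi_t,Z_{t+1}),\qquad S_0=s_0,
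\]
and a terminal loss $\ell(S_T)$ with values in $D$. For each $t<T$ it specifies a finite
nonempty set $\cQ_t$ of laws for $Z_{t+1}$. A \emph{model} $\theta$ assigns to each
history $(z_1,\dots,z_t)$ an element of $\cQ_t$, which is the conditional law of
$Z_{t+1}$. The set $\Theta$ of all models is finite. This is the standard construction
of a rectangular family; see \cite{Sha16} and \cite[Section~4]{CK24}. Conditional
expectations are always computed from these kernels. If $\cQ_t$ consists of all point
masses on some set, we say that \emph{nature chooses} $Z_{t+1}$ from that set.

A \emph{strategy} gives each action $\varphi_t$ as a function of $Z_1,\dots,Z_t$. The
problem is \emph{attainable} if some strategy satisfies
\[
 \bE^\theta[\ell(S_T)]\preceq0\qquad\text{for all }\theta\in\Theta .
\]
When suprema exist, this says that $0$ belongs to the upper image $\mathcal P_0(s_0)$
of \cite{CK24}. Other targets reduce to $0$ by shifting and rescaling the loss.

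\begin{definition}\label{def:memory}
A \emph{$K$-state controller} has a memory $M_t\in[K]$, with $M_0=1$. It draws
$\varphi_t$ from a law depending on $(t,S_t,M_t)$. It then draws $M_{t+1}$ from a law
depending on $(t,S_t,M_t,\varphi_t,Z_{t+1})$. Each draw uses fresh randomness,
independent of $Z$. Its \emph{error} is $\max_\theta g(\bE^\theta[\ell(S_T)])$.

For $\eps>0$, let $K$ be the least number such that every attainable problem with
horizon $T$ has a $K$-state controller with error at most $\eps$. We put
$\Mem_C(\eps,T)=\log K$.
\end{definition}

The controller may depend on the problem in any way, and it is not charged for the
clock, the current state, or computation. Appending idle periods shows that
$\Mem_C(\eps,T)$ is nondecreasing in $T$. For $C=\bR^d_+$ and $\ee=\one$ we write
$\Mem_d(\eps,T)$.

\begin{remark}
(i) The value of $\Mem_C$ does not change if all models are required to be equivalent.
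Indeed, replace each $Q\in\cQ_t$ by $(1-\eta)Q+\eta\cdot\text{uniform}$, and replace
$\ell$ by $(\ell-2T\eta\ee)/(1+2T\eta)$. The problem stays attainable, and the error of
each controller changes by $O(T\eta)$. The $K$-state controllers form a compact set. So
if all of them have error above $\eps$, this remains true for small $\eta$.

(ii) Strategies here observe $Z$, as in \cite[Example~5.1]{CK24}. To make the state the
only observation, insert the intermediate state $(S_t,\varphi_t,Z_{t+1})$ into each
period. Two memory updates compose to one, so our lower bounds remain valid with the
horizon doubled.
\end{remark}

\subsection{Three known results}

\begin{enumerate}[(F1)]
\item \cite{NNR20} Let $P\subset\bR^k$ be a convex body with centroid $c$, and let
$0<\gamma<1/2$. There is a polytope $P'$ with at most
$2^{\kappa k}\gamma^{-(k-1)/2}$ vertices such that
$c+(1-\gamma)(P-c)\subseteq P'\subseteq P$.

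\item \cite{HW87,KPW92} Let $\nu$ be a probability measure on $\bR^d$, and let
$0<p\le1$. Some set of at most $\kappa\frac dp\log\frac2p$ points in the support of
$\nu$ meets every open half-space of measure at least $p$.

\item Let $X\in\mathbb Z^n$ and $Y$ be finitely valued random variables, and let
$\widehat X\in\bR^n$ be a function of $Y$. Then
\[
 H(X\mid Y)\le\frac n2\log\Big(2\pi e\Big(\frac1n\bE|X-\widehat X|^2+\frac1{12}\Big)\Big).
\]
\end{enumerate}
Here and below, $H$ and $I$ are entropy and mutual information in bits; see
\cite{CT06}. To obtain (F3), add to $X$ an independent uniform point of
$[-\frac12,\frac12]^n$ and use the maximum entropy property of Gaussian laws.

\section{Memory under a general partial order}\label{sec:general}

\subsection{Upper bound}

Fix an attainable problem and $w_1,\dots,w_m\in B$, and let
$L(s)=(\ip{w_i}{\ell(s)})_{i\in[m]}$. We apply the component-wise recursion of
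\cite{CK24} to $L$, keeping only minimal points. Thus $\cB_T(s)=\{L(s)\}$, and
$\cB_t(s)$ is the set of minimal elements of
\[
 \Big\{\max_{Q\in\cQ_t}\sum_zQ(z)y_z\ :\ a\text{ an action},\
 y_z\in\cB_{t+1}(F(t,s,a,z))\text{ for all }z\Big\},
\]
where the maximum is taken in each coordinate separately. These are finite nonempty
subsets of $[-1,1]^m$. For each $y\in\cB_t(s)$, fix an action $a_t(s,y)$ and points
$y_z=\Gamma_t(s,y,z)$ that generate it.

\begin{lemma}\label{lem:promise}
There is $y_0\in\cB_0(s_0)$ with $y_0\le0$. Suppose that $Y_0=y_0$, that
$\varphi_t=a_t(S_t,Y_t)$, and that, after $Z_{t+1}$ is observed,
$Y_{t+1}\in\cB_{t+1}(S_{t+1})$ is drawn with mean at most
$\Gamma_t(S_t,Y_t,Z_{t+1})+\eta\one$. Then $\bE^\theta[L(S_T)]\le T\eta\one$ for all
$\theta$.
\end{lemma}

\begin{proof}
For a strategy that attains the target, put $V_T=L(S_T)$ and
\[
 V_t(z_1,\dots,z_t)=\max_{Q\in\cQ_t}\sum_zQ(z)V_{t+1}(z_1,\dots,z_t,z).
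\]
By backward induction, $V_t$ is bounded below by an element of $\cB_t(S_t)$. For each
$i$, the maximizers in coordinate $i$ form a model $\theta$. The $i$th coordinate of
$V_0$ is therefore $\ip{w_i}{\bE^\theta[\ell(S_T)]}\le0$. This gives $y_0$.

By construction, $\sum_zQ(z)\Gamma_t(s,y,z)\le y$ for every $Q\in\cQ_t$. Hence
$\bE^\theta[Y_{t+1}]\le\bE^\theta[Y_t]+\eta\one$. Since $Y_T=L(S_T)$, the claim follows.
\end{proof}

\begin{proposition}\label{prop:upper}
For $0<\eta\le1$, there is a $K$-state controller with
$\bE^\theta[L(S_T)]\le\eta\one$ for all $\theta$ and
\[
 \log K\le\frac{m-1}{2}\log\frac T\eta+\kappa m .
\]
\end{proposition}

\begin{proof}
For $t\ge1$, apply (F1) with $\gamma=\eta/(4T)$ to the convex hull of $\cB_t(s)$,
inside its affine hull. A singleton needs no approximation. Each vertex of the
resulting polytope is a convex combination of at most $m+1$ points of $\cB_t(s)$. We
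obtain a set $\cB'_t(s)\subseteq\cB_t(s)$ with at most
$(m+1)2^{\kappa m}\gamma^{-(m-1)/2}$ elements. Its convex hull comes within
$2\gamma\le\eta/T$ of every point of $\cB_t(s)$, in the maximum norm.

Let $M_t$ be the index of a point $Y_t\in\cB'_t(S_t)$. Draw $Y_{t+1}$ with mean within
$\eta/T$ of $\Gamma_t(S_t,Y_t,Z_{t+1})$, and apply Lemma~\ref{lem:promise}.
\end{proof}

\subsection{Lower bound}

For $0<\eps\le1$, the minimax theorem allows us to define
\begin{equation}\label{eq:p}
 p_C(\eps)=\frac1\eps\min_\mu\max_{w\in B}\int\ip wx_+\,\mu(dx)
 =\frac1\eps\max_\nu\min_{x\in X_\eps}\int\ip wx_+\,\nu(dw).
\end{equation}
Here $\mu$ and $\nu$ range over probability measures on the compact sets $X_\eps$ and
$B$. Clearly $p_C(\eps)\le1$. Taking $\nu$ uniform on the points in \eqref{eq:approx}
shows that $p_C(\eps)>0$.

The construction rests on the following observation. A loss in $X_\eps$ that is fixed
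in advance violates the target by $\eps$. Losses drawn at random from $\mu$ do little
harm in expectation, even if nature may select among many of them, because each fixed
$w$ sees little of each. We hide losses of the first kind among losses of the second
kind, so that the controller must remember where they are. The design is inspired by
the lower bound for oblivious routing in \cite{ACFKR04}. The final information estimate
is the standard one for random access codes; see \cite{ANTV02}.

\begin{proposition}\label{prop:lower}
For $0<\eps\le1$ and $0<\delta<1/4$,
\[
 \Mem_C\big((1-4\delta)\eps,4\big)\ge\frac{\delta^3}{8\,p_C(\eps)}-1 .
\]
\end{proposition}

\begin{proof}
Write $p=p_C(\eps)$. By discretizing a minimizer in \eqref{eq:p}, we find a law $\mu$
with finite support $\mathcal X\subset X_\eps$ such that
$\int\ip wx_+\,\mu(dx)\le2p\eps$ for all $w\in B$. Put
\[
 k=\lceil1/\delta\rceil\le\frac2\delta,\qquad
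 b=\Big\lfloor\frac{\delta}{2kp}\Big\rfloor\ge\frac{\delta^2}{4p}-1 .
\]
It suffices to prove the lower bound $b\delta/2$, so we may assume $b\ge1$. Consider
the following problem with action set $[k]$. Only the last action has an effect.
\begin{enumerate}[1.]
\item Nature chooses $Z_1=(x_1,\dots,x_b)\in\mathcal X^b$, and $S_1=Z_1$.
\item The factor $Z_2=(J,U)$ has one possible law. All its entries are independent,
$J_i$ is uniform on $[k]$, and $U_{ij}$ has law $\mu$, for $i\in[b]$ and $j\in[k]$. The
new state is the array $S_2=G$, where $G_{ij}=x_i$ if $j=J_i$ and $G_{ij}=U_{ij}$
otherwise.
\item Nature chooses a row $Z_3\in[b]$, and $S_3=(G,Z_3)$.
\item The controller blocks a column $\varphi_3\in[k]$, and nature chooses a column
$Z_4\in[k]$. If they agree, then $S_4=0$. Otherwise $S_4=G_{Z_3Z_4}$.
\end{enumerate}
The loss is $\ell(S_4)=(S_4-\delta\eps\ee)/(1+\delta)$, which lies in $D$.

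\emph{The problem is attainable.} Take $\varphi_3=J_{Z_3}$. Then $S_4$ is zero or one
of the $U_{ij}$. For every model and every $w\in B$,
\[
 \bE^\theta\ip{w}{S_4}\le\sum_{i,j}\bE\ip{w}{U_{ij}}_+\le2bkp\eps\le\delta\eps .
\]

\emph{A good controller can recover each $J_i$.} Take a $K$-state controller with error
at most $(1-4\delta)\eps$. For $x\in\mathcal X^b$ and $i\in[b]$, consider the model in
which $Z_1=x$, $Z_3=i$ and $Z_4=J_i$. Let $\pi(x,i)$ be the probability that
$\varphi_3=J_i$ under this model. The mean of $S_4$ is $(1-\pi(x,i))x_i$, and
$g(x_i)=\eps$. Therefore
\[
 \frac{1-\pi(x,i)-\delta}{1+\delta}\le1-4\delta,
 \qquad\text{and so}\qquad \pi(x,i)\ge2\delta .
\]

\emph{This requires memory.} Draw $x$ from $\mu^{\otimes b}$. Given $J$, the entries of
$G$ are now independent with law $\mu$. Hence $G$ is independent of $J$. The joint law
of $(J,G,M_2)$ does not depend on $i$. For each $i$, the controller produces from
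$(G,M_2)$ and fresh randomness a guess of $J_i$ that is correct with probability at
least $2\delta$. An independent guess would be correct with probability $1/k\le\delta$.
By the data processing inequality,
\[
 I(J_i;G,M_2)\ge2\delta\log\frac{2\delta}{\delta}
 +(1-2\delta)\log\frac{1-2\delta}{1-\delta}
 \ge(2-\log e)\,\delta\ge\frac\delta2 .
\]
The $J_i$ are independent, so
\[
 \log K\ge I(J;M_2\mid G)=I(J;G,M_2)\ge\sum_{i=1}^bI(J_i;G,M_2)\ge\frac{b\delta}{2}.
 \qedhere
\]
\end{proof}

\begin{theorem}\label{th:general}
Let $0<\eps\le1$, $0<\delta<1$, $T\ge4$ and $N=N_C(\eps)$. Then
\[
 \Mem_C\big((1-\delta)\eps,T\big)\ge\frac{\delta^3N}{\kappa\,d\log(2N)}-1,
 \qquad
 \Mem_C\big((1+\delta)\eps,T\big)\le\kappa N\log\frac{2T}{\delta\eps}.
\]
\end{theorem}

\begin{proof}
Let $p=p_C(\eps)$, and let $\nu$ be a maximizer in \eqref{eq:p}. We have
$\ip wx\le\eps$ on $B\times X_\eps$. Hence $\nu\{w:\ip wx>0\}\ge p$ for every
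$x\in X_\eps$. By (F2), $N\le\kappa\frac dp\log\frac2p$. This gives
$1/p\ge N/(\kappa d\log(2N))$ if $1/p\le N$, and the same bound is trivial otherwise.
Proposition~\ref{prop:lower}, with $\delta/4$ in place of $\delta$, proves the first
inequality.

For the second, apply Proposition~\ref{prop:upper} to the points in \eqref{eq:approx},
with $\eta=\delta\eps/2$. Let $x=\bE^\theta[\ell(S_T)]$. Then $(x-\eta\ee)/(1+\eta)$
satisfies the hypothesis of \eqref{eq:approx}. It follows that
$g(x)<(1+\eta)\eps+\eta\le(1+\delta)\eps$.
\end{proof}

\begin{remark}
The problems in Proposition~\ref{prop:lower} are large. This is unavoidable at a fixed
horizon, because the entire history fits in $T\log r$ bits when the factor takes $r$
values. The theorem rules out a short summary of the past whose size depends only on
$C$, $\eps$ and $T$. The recursion of \cite{CK24} provides such a summary when suprema
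exist. We do not know whether the factor $d\log(2N)$ is needed.
\end{remark}

\section{Memory under the component-wise partial order}\label{sec:component}

For $C=\bR^d_+$, Proposition~\ref{prop:upper} allows a rounding error of $\eps/T$ in
each period. This may seem wasteful, since the total loss is bounded independently of
$T$. We show that the resulting bound is sharp, including its leading constant.

\subsection{The sharp rate}

We first need a lower bound for approximate counting. Braverman, Garg and Woodruff
\cite{BGW20} proved that computing the majority of $\tau$ random bits in one pass, with
large constant advantage, takes $\Omega(\log\tau)$ bits. They also treated several
simultaneous copies; see \cite{BGZ21} for further results. The following mean-square
variant has the leading constant that we need, and we prove it directly.

\begin{lemma}\label{lem:count}
Let $0<\eta\le1/2$, and let $n,\tau\ge1$ and $q\ge1/\eta$ be integers. Let
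$\xi_1,\dots,\xi_\tau\in\mathbb Z^n$ be independent vectors with independent
$\mathrm{Bin}(q,\frac12)$ coordinates, and put $\Sigma_t=\xi_1+\dots+\xi_t$. Let $M_0$
be constant, let $M_t\in[K]$ be drawn from a law depending on $(t,M_{t-1},\xi_t)$, and
let $\widehat\Sigma$ be drawn from a law depending on $M_\tau$. If
$\bE|\widehat\Sigma-\Sigma_\tau|^2\le\eta nq\tau$, then
\[
 \log K\ge\frac n2\Big(1-\frac{20}{\log(1/\eta)}\Big)\log\frac\tau\eta .
\]
\end{lemma}

\begin{proof}
Let $\cG_t=(\xi_1,M_1,\dots,\xi_t,M_t)$. The martingale
$\Delta_t=\bE[\widehat\Sigma-\Sigma_\tau\mid\cG_t]$ has the form
$\Delta_t=\psi_t(M_t)-\Sigma_t$ for deterministic functions $\psi_t$. Put
$v(t)=\bE|\Delta_t|^2\in[0,\eta nq\tau]$, and fix $t\in\{0,\dots,\tau\}$ that minimizes
$v(t)-2\eta nqt$. Comparison with $\tau$ gives $t\ge\tau/2$. Comparison with $r\le t$
gives
\[
 \bE|\Delta_t-\Delta_r|^2=v(t)-v(r)\le2\eta nq(t-r).
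\]

For $0\le r<s\le t$, estimate $\Sigma_s$ from $(\cG_r,M_t)$ by
$\psi_t(M_t)-\Delta_r-\bE[\Sigma_t-\Sigma_s]$. The error is the sum of
$\Delta_t-\Delta_r$ and the centered version of $\Sigma_t-\Sigma_s$. Its mean square is
at most $nq(4\eta(t-r)+(t-s)/2)$. Since $\eta q\ge1$ and $10\pi e<86$, (F3) gives
\[
 H(\Sigma_s\mid\cG_r,M_t)\le\frac n2\log\big(86\,q\,(\eta(t-r)+t-s)\big).
\]
Every atom of $\mathrm{Bin}(k,\frac12)$ has mass at most $k^{-1/2}$. Hence
$H(\Sigma_s\mid\cG_r)\ge\frac n2\log(q(s-r))$. It follows that
\begin{equation}\label{eq:scale}
 H(M_t\mid\cG_r)-H(M_t\mid\cG_s)\ge I(M_t;\Sigma_s\mid\cG_r)
 \ge\frac n2\log\frac{s-r}{86(\eta(t-r)+t-s)} .
\end{equation}

We sum this over geometric scales. Let $b=\lfloor1/\eta\rfloor\ge\eta^{-1/2}$ and
$J=1+\lceil\log_bt\rceil$. Put $k_0=0$ and $k_j=\min(t,b^{j-1})$ for $j\in[J]$. Apply
\eqref{eq:scale} with $r=t-k_j$ and $s=t-k_{j-1}$. For $j=1$, the left side is at least
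$\frac n2\log\frac1{86\eta}$. For $j\ge2$, it is at least
\[
 \frac n2\log\frac{k_j}{344\,k_{j-1}} .
\]
Indeed, if $k_j\ge2k_{j-1}$ this follows from $\eta k_j\le k_{j-1}$. Otherwise the
displayed quantity is negative, while the left side of \eqref{eq:scale} is
nonnegative. Summing over $j$, we get
\[
 \log K\ge H(M_t)\ge\frac n2\Big(\log\frac t\eta-9J\Big)
 \ge\frac n2\Big(\log\frac\tau\eta-10J\Big).
\]
Finally, $J\le2+2\log\tau/\log(1/\eta)=2\log(\tau/\eta)/\log(1/\eta)$.
\end{proof}

\begin{theorem}\label{th:orthant}
There is an absolute constant $\eps_0>0$ such that, for all $d\ge2$, $T\ge3$ and
$0<\eps\le\eps_0$,
\[
 \Big(1-\frac{\kappa}{\sqrt{\log(1/\eps)}}\Big)\frac{d-1}{2}\log\frac T\eps
 \ \le\ \Mem_d(\eps,T)\ \le\ \frac{d-1}{2}\log\frac T\eps+\kappa d .
\]
The lower bound holds for a problem with $d+1$ non-terminal states in which only the
last action has an effect.
\end{theorem}

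Rectangularity lets nature change the law in every period. In the proof we arrange
that, under a suitable strategy, the worst model for objective $j$ always uses the
$j$th law. The controller then has to solve a statistical testing problem, and for that
it has to count.

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}, applied to the coordinate vectors. For
the lower bound, index the objectives by $0,\dots,n$, where $n=d-1$. Put
\[
 \tau=T-1\ge2,\qquad q=\lceil1/\eps\rceil,\qquad \lambda=(q\tau)^{-1/2},\qquad
 \sigma(x)=\frac{e^x}{1+e^x}.
\]

\emph{The problem.} A signal $\xi\in\{0,\dots,q\}^n$ records the numbers of heads in
$n$ groups of $q$ independent coins. Under $P_0$, all coins are fair. Under $P_i$, for
$i\in[n]$, the coins of group $i$ show heads with probability $\sigma(\lambda)$, and the
others are fair. Write $\bE_j$ for expectation when $\xi_1,\dots,\xi_\tau$ are
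independent with law $P_j$, and let $\Sigma=\xi_1+\dots+\xi_\tau$. The density of
$P_i^{\otimes\tau}$ with respect to $P_0^{\otimes\tau}$ is $e^{W_i}$, where
\begin{equation}\label{eq:W}
 W_i=\lambda(\Sigma_i-q\tau/2)-\beta,\qquad
 \beta=q\tau\ln\cosh(\lambda/2)\in[0,1/8].
\end{equation}
Here $\Sigma_i$ is the $i$th coordinate of $\Sigma$. Let
$a^*=(\sigma(W_i))_{i\in[n]}$. The action set is the finite set of possible values of
$a^*$. For an action $a$, define $f(a)\in[0,1]^d$ by
\[
 f_0(a)=\frac1n\sum_{i=1}^na_i^2,\qquad f_i(a)=(1-a_i)^2\quad(i\in[n]).
\]

In each of the first $\tau$ periods, the factor is a signal or one of the symbols
$\dagger_0,\dots,\dagger_n$. Its possible laws are
\[
 Q_j=(1-1/\tau)P_j+(1/\tau)\,\delta_{\dagger_j},\qquad j=0,\dots,n .
\]
The state starts at $*$ and stays there while signals arrive. The first symbol
$\dagger_j$ sends it to an absorbing state, where the raw loss $\tilde\ell$ is the $j$th
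coordinate vector. If $S_\tau=*$, then $S_T=\varphi_\tau$ and
$\tilde\ell=f(\varphi_\tau)$. The last factor plays no role. Under every model,
$S_\tau=*$ has probability $\varrho=(1-1/\tau)^\tau\ge1/4$. The loss is
\[
 \ell=\tilde\ell-u\in[-1,1]^d,\qquad u_j=1-\varrho+\varrho\,\bE_j[f_j(a^*)].
\]
Let $\theta_j$ be the model that always uses $Q_j$.

\emph{The problem is attainable.} Use the strategy $\varphi_\tau=a^*$, and fix $j$. Let
$V_t$ be the conditional expectation of $\tilde\ell_j$ given $Z_1,\dots,Z_t$ when $Q_j$
is used in all later periods. Then $V_0=u_j$, and $V_t$ is constant after absorption.
At a history with $S_t=*$ and $t<\tau$, let $\phi(\xi)$ be the value of $V_{t+1}$ after
the signal $\xi$. Under $Q_k$, the mean of $V_{t+1}$ is
\begin{equation}\label{eq:onestep}
 \frac1\tau1_{\{k=j\}}+\Big(1-\frac1\tau\Big)\int\phi\,dP_k .
\end{equation}
Since $0\le\sigma'\le1/4$, flipping one coin changes $f_j(a^*)$, and hence $\phi$, by
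at most $\lambda/2$. The laws $P_k$ and $P_j$ differ in the biases of at most $2q$
coins, each by at most $\lambda/4$. Coupling the coins gives
\[
 \Big|\int\phi\,dP_k-\int\phi\,dP_j\Big|\le2q\cdot\frac\lambda4\cdot\frac\lambda2
 =\frac1{4\tau}.
\]
So \eqref{eq:onestep} is largest at $k=j$, where it equals $V_t$. Thus $V$ is a
supermartingale under every model, and $\bE^\theta[\tilde\ell_j]\le u_j$ for all
$\theta$.

\emph{A good controller approximates $a^*$.} Take a $K$-state controller with error at
most $\eps$. Run it in the state $*$ on the signals $\xi_1,\dots,\xi_\tau$, and call its
last action $a$. Its memory evolves as in Lemma~\ref{lem:count}. The constraint on
objective $j$ under $\theta_j$ gives
\[
 \bE_j[f_j(a)-f_j(a^*)]\le\eps/\varrho\le4\eps .
\]
Add the inequality for $j=0$ to the average of the others, and change measure to
$P_0^{\otimes\tau}$. The quadratic $x\mapsto x^2+e^{W_i}(1-x)^2$ has its minimum at
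$a_i^*$. We obtain
\begin{equation}\label{eq:brier}
 \frac1n\sum_{i=1}^n\bE_0\big[(1+e^{W_i})(a_i-a_i^*)^2\big]\le8\eps .
\end{equation}

\emph{Hence it can count.} Put $\alpha=1+\sqrt{\ln(1/\eps)}$. Let $\chi$ be
$\sigma^{-1}$ truncated to $[-\alpha,\alpha]$. It is Lipschitz with constant
$1/\sigma'(\alpha)\le4e^\alpha$. By \eqref{eq:W} and Hoeffding's inequality,
\[
 \bE_0\big[(\chi(a_i^*)-W_i)^2\big]=\bE_0\big[(|W_i|-\alpha)_+^2\big]
 \le\int_0^\infty4x\,e^{-2(\alpha-1+x)^2}dx\le e^{-2(\alpha-1)^2}\le\eps .
\]
Together with \eqref{eq:brier}, this gives
\[
 \frac1n\sum_{i=1}^n\bE_0\big[(\chi(a_i)-W_i)^2\big]
 \le2\cdot16e^{2\alpha}\cdot8\eps+2\eps\le258\,e^{2\alpha}\eps=:\eta .
\]
So $\widehat\Sigma_i=(\chi(a_i)+\beta)/\lambda+q\tau/2$ satisfies
$\bE_0|\widehat\Sigma-\Sigma|^2\le\eta nq\tau$. We have $q\ge1/\eta$ and
$\log(1/\eta)\ge\log(1/\eps)-\kappa\sqrt{\log(1/\eps)}$. For $\eps_0$ small enough,
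Lemma~\ref{lem:count} applies and gives the lower bound.
\end{proof}

\subsection{From the component-wise order to other cones}

A cone with $m$ facets lies in $\bR^d$, and $m$ may be much larger than $d$.
Nevertheless, one extra move of nature lets it simulate $m$ unrelated objectives.

\begin{lemma}\label{lem:simulate}
Let $m\ge2$ be an integer.
\begin{enumerate}[(a)]
\item Suppose that $\rho>0$ and that $c_1,\dots,c_m$ are boundary points of $C$ with
$c_i\preceq\ee/2$ and $c_i+c_j\succeq4\rho\ee$ for $i\ne j$. Then
$\Mem_C(\rho\eps,T+1)\ge\Mem_m(\eps,T)$. The same holds if only deterministic
controllers are allowed on both sides.
\item Such $\rho$ and $c_1,\dots,c_m$ exist whenever $m\le m(C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take an attainable problem for $\bR^m_+$ with loss $\ell$. Append a period in which
nature chooses $j\in[m]$, and let the new loss be $\ell'=\rho\,\ell_j(S_T)\ee-c_j$. The
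hypotheses give $\rho\le1/4$, so $\ell'\in D$.

Fix $w\in B$, and let $i$ minimize $\ip{w}{c_i}$. For $j\ne i$ we have
$\ip{w}{c_j}\ge2\rho$. So $\ip{w}{\ell'}\le\rho\,\ell_i(S_T)$ whatever nature chooses.
Hence the new problem is attainable.

Now take a controller for the new problem with error at most $\rho\eps$. For each $i$,
choose $w_i\in B$ with $\ip{w_i}{c_i}=0$. If nature always ends with $i$, then
$\ip{w_i}{\ell'}=\rho\,\ell_i(S_T)$. So the same controller has error at most $\eps$ in
the original problem.

(b) By Straszewicz's theorem \cite[Theorem~18.6]{Roc70}, $B$ has $m$ distinct exposed
points $w_1,\dots,w_m$. For each $i$, some affine function is nonnegative on $B$ and
vanishes there only at $w_i$. Since $\ip{\cdot}{\ee}=1$ on $B$, this function can be
written as $\ip{\cdot}{c_i}$. Then $c_i$ is a boundary point of $C$, and after scaling
$c_i\preceq\ee/2$. For $i\ne j$, the function $\ip{\cdot}{c_i+c_j}$ has a positive
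minimum on $B$.
\end{proof}

\begin{theorem}\label{th:rate}
For fixed $C$ and $\ee$, uniformly in $T\ge4$,
\[
 \lim_{\eps\to0}\frac{\Mem_C(\eps,T)}{\log(T/\eps)}=\frac{m(C)-1}{2}.
\]
In particular, the limit is infinite if $C$ is not polyhedral.
\end{theorem}

\begin{proof}
For each integer $2\le m\le m(C)$, Lemma~\ref{lem:simulate} gives $\rho>0$ with
$\Mem_C(\eps,T)\ge\Mem_m(\eps/\rho,T-1)$. Theorem~\ref{th:orthant} yields the lower
bound. If $m(C)$ is finite, Proposition~\ref{prop:upper} applied to the extreme points
of $B$ yields the upper bound.
\end{proof}

\subsection{The dimension of Bellman's principle}

We now ask for Bellman principles whose value sets are arbitrary subsets of a cube in
$\bR^k$. Some stability must be required, since one real number can encode an entire
history.

\begin{definition}\label{def:stable}
A \emph{stable Bellman principle of dimension $k$} for $(C,T)$ assigns the following to
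each attainable problem with horizon $T$:
\begin{enumerate}[(i)]
\item sets $\cW_t(s)\subseteq[-1,1]^k$ and a point $y_0\in\cW_0(s_0)$;
\item for $t<T$ and $y\in\cW_t(s)$, an action $a_t(s,y)$ and continuation values
$\Gamma_t(s,y,z)\in\cW_{t+1}(F(t,s,a_t(s,y),z))$.
\end{enumerate}
We require a constant $\Lambda>0$, independent of the problem, with the following
property for every $\eta\ge0$. Suppose that $Y_t\in\cW_t(S_t)$ is adapted to $Z$, that
$Y_0=y_0$, and that for all $t<T$
\[
 \varphi_t=a_t(S_t,Y_t),\qquad
 \|Y_{t+1}-\Gamma_t(S_t,Y_t,Z_{t+1})\|_\infty\le\eta .
\]
Then $\bE^\theta[\ell(S_T)]\preceq\Lambda\eta\,\ee$ for all $\theta$.
\end{definition}

By Lemma~\ref{lem:promise}, the component-wise recursion of \cite{CK24} is an example,
with $k=d$ and $\Lambda=T$.

\begin{theorem}\label{th:dimension}
Let $T\ge4$. A stable Bellman principle of dimension $k$ exists for $(C,T)$ if and only
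if $C$ is polyhedral with at most $k+1$ facets.
\end{theorem}

\begin{proof}
Suppose that $m=m(C)\le k+1$. Build the sets $\cB_t(s)$ from the extreme points of $B$,
and let $\Pi y=\frac12(y_i-y_m)_{i<m}\in[-1,1]^{m-1}$. For distinct
$y,y'\in\cB_t(s)$, minimality implies that $y-y'$ has coordinates of both signs.
Therefore $\|y-y'\|_\infty\le4\|\Pi y-\Pi y'\|_\infty$. By Lemma~\ref{lem:promise}, the
sets $\Pi\cB_t(s)$, padded with zeros, give a stable principle with $\Lambda=4T$.

Conversely, suppose that a stable principle of dimension $k$ exists. Partition the cube
into cells of side at most $\eps/\Lambda$, and keep one point of $\cW_t(s)$ from each
cell that it meets. This gives each attainable problem a deterministic controller with
error at most $\eps$ and at most $\lceil2\Lambda/\eps\rceil^k$ states. By
Lemma~\ref{lem:simulate}, it suffices to show that, for each fixed $m\ge2$,
deterministic controllers for $\bR^m_+$ with horizon $3$ need
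$\Omega(\eps^{-(m-1)})$ states. Then $k\ge m-1$ for every integer $2\le m\le m(C)$.

Choose a set $G\subset\{y\in[-1,1]^m:\sum_iy_i=0\}$ of $\Omega(\eps^{-(m-1)})$ points,
pairwise more than $2m\eps$ apart in the maximum norm. First, nature chooses $y\in G$,
which becomes the state. Second, a fair coin is tossed. On heads, the state freezes and
the loss is $y$. On tails, the state becomes $*$, the controller chooses $a\in G$, and
the loss is $-a$. The choice $a=y$ attains the target. A deterministic controller with
error at most $\eps$ has $y-a\le2\eps\one$. The coordinates of $y-a$ sum to zero, so
$\|y-a\|_\infty\le2m\eps$, and hence $a=y$. The controller therefore has at least $|G|$
states.
\end{proof}

A cone of our class has $m(C)\ge d$, with equality exactly when suprema exist. Thus the
assumption of \cite{CK24} holds exactly when dimension $d-1$ suffices.

\section{Examples}\label{sec:examples}

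\begin{example}
The cone in \cite[Example~2.4(i)]{CK24}, given there to show that suprema may fail to
exist, is a cone over an octagon in $\bR^3$. For $T\ge4$ it has a stable Bellman
principle of dimension $7$ and none of dimension $6$. It needs
$(\frac72+o(1))\log(T/\eps)$ bits, whereas $\bR^3_+$ needs $(1+o(1))\log(T/\eps)$.
\end{example}

The remaining examples use one criterion.

\begin{lemma}\label{lem:exponent}
Let $C_n$ be cones with units, of dimension polynomial in $n$, and let
$R:(0,1)\to(0,\infty)$ be continuous. Suppose that for each $\eps\in(0,1)$ there are
laws $\mu_n$ on $X_\eps$ and $\nu_n$ on $B$ such that
\[
 \sup_{w\text{ extreme in }B}\mu_n\{x:\ip wx>0\}\le2^{-nR(\eps)+o(n)},\qquad
 \inf_{x\in X_\eps}\nu_n\{w:\ip wx>0\}\ge2^{-nR(\eps)-o(n)} .
\]
Then $\Mem_{C_n}(\eps,T)=2^{nR(\eps)+o(n)}$ for each fixed $\eps\in(0,1)$ and $T\ge4$.
\end{lemma}

\begin{proof}
The first integral in \eqref{eq:p} is convex in $w$, so it is maximized at an extreme
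point. Hence $p_{C_n}(\eps)\le2^{-nR(\eps)+o(n)}$. By (F2),
$N_{C_n}(\eps)\le2^{nR(\eps)+o(n)}$. For small $\delta$, apply
Proposition~\ref{prop:lower} at level $\eps/(1-4\delta)$, and the upper bound of
Theorem~\ref{th:general} at level $\eps/(1+\delta)$. Let $n\to\infty$ and then
$\delta\to0$.
\end{proof}

For a norm on $\bR^n$, consider $C=\{(r,x):\|x\|\le r\}$ with $\ee=(1,0)$. Then $B$
consists of the points $(1,u)$ with $u$ in the dual unit ball, and
\[
 X_\eps=\{(\eps-\|x\|,x):\|x\|\le(1+\eps)/2\}.
\]
The pairing of two such points is $\eps-\|x\|+\ip ux$. It is positive if $x=0$ or if
\begin{equation}\label{eq:cap}
 \ip ux>\gamma\|x\|,\qquad\text{where }\gamma=\frac{1-\eps}{1+\eps}.
\end{equation}
When $\|x\|=(1+\eps)/2$, condition \eqref{eq:cap} is also necessary.

\begin{example}[Lorentz cone]
Take the Euclidean norm. Let $x$ and $u$ be uniform on the spheres of radii
$(1+\eps)/2$ and $1$. The cap \eqref{eq:cap} has measure $(1-\gamma^2)^{n/2+o(n)}$, and
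$1-\gamma^2=4\eps/(1+\eps)^2$. For fixed $\eps\in(0,1)$ and $T\ge4$,
Lemma~\ref{lem:exponent} gives
\[
 \Mem_C(\eps,T)=\Big(\frac{1+\eps}{2\sqrt\eps}\Big)^{n+o(n)} .
\]

Now fix $n\ge2$. For small $\eps$ and all $T\ge1/\eps$, we claim that
\[
 \Mem_C(\eps,T)\asymp\eps^{-(n-1)/2}\log T,
\]
with constants depending only on $n$. By \eqref{eq:cap}, a $\sqrt\eps$-net of the
sphere shows that $N_C(\eps)=O(\eps^{-(n-1)/2})$. Theorem~\ref{th:general} then gives
the upper bound. For the lower bound, Theorem~\ref{th:orthant} provides an absolute
$\eps_1>0$ with $\Mem_m(\eps_1,T-1)\ge\frac{m-1}{4}\log T$ for all $m\ge2$ and $T\ge4$.
Put $\rho=\eps/\eps_1$, and choose $m\asymp\eps^{-(n-1)/2}$ unit vectors $u_i$ that are
pairwise at least $8\sqrt\rho$ apart. Since $2-|u_i+u_j|\ge|u_i-u_j|^2/4$, the points
$c_i=\frac14(1,u_i)$ satisfy the hypotheses of Lemma~\ref{lem:simulate}(a).
\end{example}

\begin{example}[Bid--ask spreads]
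Consider cash and $n$ assets with fixed bid and ask prices $0<b_i<a_i$. The solvency
cone is
\[
 C=\Big\{(r,x):r+\sum_{i=1}^n\min(b_ix_i,a_ix_i)\ge0\Big\},
\]
and $\ee=(1,0)$ is one unit of cash. The change of variables
$r'=r+\sum_i\frac{a_i+b_i}{2}x_i$, $x_i'=\frac{a_i-b_i}{2}x_i$ fixes $\ee$ and maps $C$
to the cone of the $\ell_1$ norm. We work in these variables. Put
$\alpha=(1-\gamma)/2=\eps/(1+\eps)$, and let $h$ be the binary entropy function.

For $u\in\{\pm1\}^n$, condition \eqref{eq:cap} says that the coordinates where $u$
disagrees with the sign of $x$ carry less than a fraction $\alpha$ of $\|x\|_1$. Let $x$
have independent fair signs and all entries of size $(1+\eps)/(2n)$. Then this event has
probability at most $2^{-n(1-h(\alpha))}$.

Conversely, fix $x\ne0$ and let $u$ be uniform. Put $k=\lceil\alpha n\rceil-1$. Every
$k$-element set of coordinates has a cyclic shift that carries at most a fraction
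$k/n<\alpha$ of $\|x\|_1$. So \eqref{eq:cap} has probability at least
$\binom nk2^{-n}/n$. For fixed $\eps\in(0,1)$ and $T\ge4$, Lemma~\ref{lem:exponent}
gives
\[
 \Mem_C(\eps,T)=2^{\,n\left(1-h\left(\frac{\eps}{1+\eps}\right)\right)+o(n)} .
\]
The exponent does not depend on the spreads, because the normalization $\ell\in D$
admits larger positions when the spreads are smaller.
\end{example}

\begin{example}[Loewner order]
Let $C$ be the cone of positive semidefinite real symmetric $n\times n$ matrices, and
let $\ee$ be the identity. This order arises when a second-moment matrix must stay
below a given bound under every model. The extreme points of $B$ are the matrices
$uu^\top$ with $|u|=1$. For a unit vector $v$, the matrix $x_v=(1+\eps)vv^\top-\ee$ lies
in $X_\eps$. Every $x\in X_\eps$ satisfies $x\succeq x_v$ for a top eigenvector $v$ of
$x$. Moreover, $u^\top x_vu>0$ exactly when $\ip uv^2>1/(1+\eps)$. Take $u$ and $v$
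uniform on the sphere in Lemma~\ref{lem:exponent}. For fixed $\eps\in(0,1)$ and
$T\ge4$, we obtain
\[
 \Mem_C(\eps,T)=\Big(\frac{1+\eps}{\eps}\Big)^{n/2+o(n)} .
\]
Error $1$ is guaranteed by every controller, since $\ell\in D$. Any fixed error below
$1$ requires, in the worst case, more than $2^{n/2}$ bits for large $n$.
\end{example}

\end{document}
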